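# Latent subgroups under an unknown error law: identification from covariate dependence and robust estimation in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cancer heterogeneity is often modeled by writing an outcome as a latent subgroup effect plus a sparse linear term plus an error. We study when the subgroups can be learned if the error is independent of covariates and memberships but its law is unknown. Suppose that no nonzero linear combination of the covariates is finitely supported, and that the $K\ge2$ subgroup effects avoid finitely many explicit hyperplanes. We prove that the model is identified, among models with at most $K$ subgroups, if and only if membership depends on the covariates. No symmetry, moment, rank or exclusion condition is needed.

For estimation we assume a bounded number of subgroups, bounded parameters, and gaps and proportions bounded below. The covariates are sub-Gaussian with unbounded, nondegenerate projections, and the error law gives a fixed positive mass to some interval of fixed length. A polynomial-time procedure then estimates the $q$-sparse coefficient vector at rate $\{q\log(pn)/n\}^{1/2}$, however membership depends on the covariates. It finds $K$ once a measure of that dependence exceeds a multiple of this rate. This threshold is optimal in order when $q\le p^{1/3}$ and $\log n=O(\log p)$. The subgroups may overlap, and a small fraction of responses may be corrupted at a quantified cost.

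**KEYWORDS:** heavy tails, identifiability, location mixture, subgroup analysis, variable selection

## 1 | INTRODUCTION

Patients with the same cancer diagnosis can differ in their outcomes even after adjustment for measured covariates. A common description gives each patient a latent intercept that takes one of a few values. The analyst wants the number of these values, their sizes and the relevant genes. The error distribution is rarely known, and it is often skewed or heavy-tailed.

Parametric mixture models answer these questions at the price of specifying that distribution [1]. Pairwise fusion was developed to avoid this price. Ma and Huang [2] introduced it with squared loss, and Zhang et al [3] extended it to median regression. Cheng et al [4] allowed general M-estimation and high-dimensional covariates. The central result in each paper is that the oracle estimator, which uses the true memberships, is a local minimizer of the objective function. This does not say how to find that minimizer, or whether the data determine the subgroups at all. Cheng et al also note that their post-selection tests are not rigorous.

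Identification with an unknown error law has been studied under several restrictions. Bordes et al [5] and Hunter et al [6] assume symmetric errors. Jochmans et al [7] treat two components, using an excluded instrument and tail conditions. Kitamura and Laage [8] draw identification from nonparallel regression functions, whereas the regressions here are parallel.

Two works are closest to ours, and both leave the shape of the error law free. Chen et al [9] use a proxy that has the same support as the latent class, satisfies a rank condition, and has no direct effect on the outcome. Gassiat and Rousseau [10] use serially dependent labels whose joint probability matrix is nonsingular. Neither covers genes that act on the outcome directly, predict membership only partly, and outnumber the patients.

In this article we show that the association between genes and subgroups, usually regarded as confounding, is what makes the subgroups learnable.

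First, for subgroup effects outside an explicit null set and covariates with no finitely supported projection, *any* dependence of membership on the covariates identifies *all* subgroups. Without such dependence they are not identified (Theorem 1). One binary feature associated with membership is enough for any number of subgroups.

Second, under Assumptions A1–A3 below, we give a polynomial-time estimator that needs no starting value (Theorem 2). It estimates the regression coefficients at the usual sparse rate even when the subgroups themselves are not identified. When the dependence is strong enough, it also recovers the number, effects and proportions of the subgroups.

Third, the required strength of dependence is optimal in order in the usual sparse regime (Theorem 3). Under further conditions we obtain valid post-selection inference and an asymptotically optimal residual-based classifier (Corollaries 1 and 2).

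Several ideas are borrowed. Cancelling the error by cross-multiplying transforms is used in [10] and in blind channel identification [11]. Limits of Laplace transforms are used for identification in [8]. Scores that annihilate latent effects are the idea of functional differencing [12], and hard thresholding at an enlarged sparsity level follows Jain et al [13]. To our knowledge, the removal of the rank condition (Lemma 1), the stability bound for the coefficients (Lemma 2(iii)) and the resulting high-dimensional guarantees are new.

## 2 | METHODS

Consider the model of [2–4] with random memberships,

$$y_i=\alpha_{z_i}+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The pairs $(x_i,z_i)\in\mathbb R^p\times\{1,\dots,K\}$ are independent and identically distributed (iid), and $z_i$ is unobserved. The functions $\pi_k(x)=\Pr(z=k\mid x)$ are not modeled, and $\pi_k=\Pr(z=k)>0$.

The errors are independent of each other and of all pairs $(x_j,z_j)$. Their laws may differ. Let $F$ be their average law and $\varphi$ its characteristic function. A centering condition such as $E\psi(\varepsilon)=0$ only fixes a common shift of the intercepts, so we normalize instead by $0=\alpha_1<\dots<\alpha_K$.

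Let $G$ be the law of $\alpha_z$, and put $A=\{\alpha_1,\dots,\alpha_K\}$ and $P(t)=\sum_k\pi_ke^{\mathrm it\alpha_k}$. For a finite set $B\subset\mathbb R$, let $\mathcal E(B)$ be the real span of the functions $e^{\mathrm ita}$, $a\in B$. Write $|Q|_2$ for the Euclidean norm of the coefficients of $Q\in\mathcal E(B)$.

We use an instrument vector $w=w(x)\in\mathbb R^d$ whose first $p$ coordinates are $x$. The default is $w=x$. Further functions of $x$ can be appended to capture nonlinear dependence. Define

$$\hat m_b(t)=\frac1n\sum_ie^{\mathrm it(y_i-x_i^Tb)},\qquad \hat M_{b,j}(t)=\frac1n\sum_iw_{ij}e^{\mathrm it(y_i-x_i^Tb)}.$$

At $b=\beta$ their means are $\varphi P$ and $\varphi$ times an element of $\mathcal E(A)$. Cross-multiplication therefore removes $\varphi$.

The procedure takes the bounds $\bar K$, $L\ge1$, $q$ and $\zeta$ of Section 3, and an integer $\Lambda\ge2$. Put

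$$s=\Lambda^3q,\qquad \mathcal T=\Big\{\frac{j}{2L\Lambda}:0\le j<\Lambda\Big\},\qquad \|f\|_\Lambda^2=\frac1\Lambda\sum_{t\in\mathcal T}|f(t)|^2 .$$

Let $\mathcal G$ consist of the laws with at most $\bar K$ atoms, all in $[0,2L]$ and the smallest at $0$, whose gaps and weights are at least $1/(2L)$. For $\tilde G\in\mathcal G$ with atom set $B$ and characteristic function $Q$, the criterion is

$$T(b,\tilde G)^2=\max_{|J|\le2s}\ \sum_{j\in J}\ \min_{Q_j\in\mathcal E(B)}\big\|\hat M_{b,j}Q-\hat m_bQ_j\big\|_\Lambda^2 . \tag{2}$$

Evaluating it requires $d$ small least squares fits.

### 2.1 | Computation

Let $\mathrm{HT}_s$ keep the $s$ coordinates of largest modulus. For a score function $h$, define the M-estimation step

$$U_h(b)=\mathrm{HT}_s\Big\{b+\frac1{\Lambda n}\sum_ix_i\,h(y_i-x_i^Tb)\Big\}.$$

Let $\mathcal H$ contain all functions $h(y)=\operatorname{Re}\sum_{l=1}^{2\bar K}c_le^{\mathrm it_ly}$ with $t_l\in\mathcal T$, where the real and imaginary parts of each $c_l$ are multiples of $1/\lceil\sqrt n\rceil$ in $[-\Lambda,\Lambda]$. Let $\mathcal G_n\subset\mathcal G$ contain the laws whose atoms and weights are multiples of $1/\lceil\sqrt n\rceil$.

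**Step 1.** Starting from $b=0$, apply every sequence of at most $\Lambda^2$ steps with scores $\pm\cos(t\,\cdot)$ and $\pm\sin(t\,\cdot)$, $t\in\mathcal T$. Store all results.

**Step 2.** For each stored vector and each $h\in\mathcal H$, apply $U_h$ repeatedly, $\lceil\Lambda^2\log n\rceil$ times. Keep the endpoint as a candidate if its norm is at most $3L$.

**Step 3.** Among candidates $b$ and laws $\tilde G\in\mathcal G_n$ with $T(b,\tilde G)\le\Lambda^3\eta$, return a pair $(\hat\beta,\hat G)$ for which $\hat G$ has the fewest atoms. Here

$$\eta=\sqrt{q\log(dn)/n}+\zeta\sqrt{\log(e/\zeta)},$$

and the second term is zero when $\zeta=0$. The output is arbitrary if no pair qualifies.

Denote the number of atoms, the ordered atoms and the weights of $\hat G$ by $\hat K$, $\hat\alpha$ and $\hat\pi$.

### 2.2 | Selection of tuning parameters

The only tuning parameter is $\Lambda$. It must exceed a constant $\Lambda_0$, which we obtain by compactness and do not compute. Any fixed $\Lambda\ge\Lambda_0$ gives the rates in the abstract. The choice $\Lambda=\lceil\log\log n\rceil$ avoids knowing $\Lambda_0$ for large $n$. It costs a factor of order $(\log\log n)^3$ in the bounds and keeps the running time polynomial.

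## 3 | ASYMPTOTIC PROPERTIES

For $K\ge2$ define

$$\Delta(\alpha)=\min\Big\{|m^T\alpha|:\ m\in\mathbb Z^K\setminus\{0\},\ \sum_km_k=0,\ \sum_k|m_k|\le2K\Big\},$$

and call $\alpha$ *nonresonant* if $\Delta(\alpha)>0$. This excludes finitely many hyperplanes. It always holds for $K=2$. For $K=3$ it excludes only the gap ratios $1/2$, $1$ and $2$.

**Theorem 1.** *Let the errors be iid, and suppose that $u^Tx$ has infinite support for every $u\ne0$.*

*(i) Every model of the form (1) that gives the same law of $(x,y)$ has the same $\beta$, whatever its number of subgroups.*

*(ii) Let $K\ge2$. Suppose either that (a) $\alpha$ is nonresonant and $z$ is not independent of $x$, or that (b) $\pi_1(\cdot),\dots,\pi_K(\cdot)$ are linearly independent. Then every such model with at most $K$ subgroups has the same $K$, $\alpha$, $F$ and, almost everywhere, the same $\pi_k(\cdot)$.*

*(iii) If $z$ is independent of $x$, a model with one subgroup gives the same law.*

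Condition (b) is a rank condition of the kind used in [9, 10]. Condition (a) needs no rank, and it identifies even those subgroups whose probabilities do not vary with $x$. Some restriction on $\alpha$ is necessary in (a). For example, let $\alpha_z$ be the sum of a covariate-dependent Bernoulli variable and an independent fair coin. There are three subgroups, but the coin can be absorbed into the error.

Part (iii) is elementary. It shows that when memberships are drawn independently of the covariates, as in the simulations of [2, 4], any choice of $K$ must rest on shape assumptions about the errors.

For estimation we assume the following, where $\omega$ is a fixed positive function on $(0,\infty)$.

**A1.** $K\le\bar K$, $\alpha_K\le L$, $\alpha_{k+1}-\alpha_k\ge1/L$, $\pi_k\ge1/L$, $\|\beta\|\le L$ and $\|\beta\|_0\le q$.

**A2.** For all unit $u\in\mathbb R^d$, $E\exp\{(u^Tw)^2/L^2\}\le2$. For all unit $u\in\mathbb R^p$, all $k$ and all $a>0$, $\operatorname{Var}(u^Tx\mid z=k)\ge1/L$ and $\Pr(u^Tx>a)\ge\omega(a)$.

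**A3.** Some interval of length $2L$ has $F$-probability at least $1/L$.

In addition, an adversary who sees all the data may replace up to $\zeta n$ responses, where $0\le\zeta\le1/2$.

With $w=x$, A2 covers Gaussian vectors and Gaussian mixtures with bounded means and with eigenvalues bounded above and below. It also covers any sub-Gaussian vector observed with independent standard Gaussian noise. Every fixed error law satisfies A3 for large $L$, and most errors may be arbitrarily large.

To measure dependence, let $\Gamma$ be the $d\times K$ matrix with entries $\operatorname{Cov}(w_j,1\{z=k\})$, and let $\Gamma_J$ consist of its rows in $J$. For $K\ge2$, put $r=1$ if $\Delta(\alpha)\ge1/L$, and $r=K-1$ otherwise. Define

$$\kappa=\max_{|J|\le q}\sigma_r(\Gamma_J),$$

where $\sigma_r$ is the $r$th largest singular value, taken as zero if $|J|<r$. The procedure uses neither $r$ nor $\kappa$.

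**Theorem 2.** *There are positive constants $c$, $C$ and $\Lambda_0$, depending only on $(\bar K,L,\omega)$, with the following property. Assume A1–A3, $\Lambda\ge\Lambda_0$ and $\Lambda^3\eta\le c$. With probability at least $1-1/n$:*

*(i) $\|\hat\beta-\beta\|\le C\Lambda^3\eta$ and $\hat K\le K$;*

*(ii) if $K\ge2$ and $\kappa>C\Lambda^3\eta$, then $\hat K=K$ and*

$$\|\hat\alpha-\alpha\|_\infty+\|\hat\pi-\pi\|_\infty\le C\Lambda^3\eta/\kappa .$$

*The procedure uses at most $\Lambda^{C\Lambda^2}n^{3\bar K+1}d$ arithmetic and trigonometric operations.*

Part (i) holds uniformly over membership mechanisms and never reports more subgroups than exist. Take $w=x$, $\zeta=0$, fixed $\Lambda$, $q\le p^{1/3}$ and $\log n=O(\log p)$. The rate in (i) is then $(q\log p/n)^{1/2}$, which is minimax even with one subgroup and Gaussian errors [14]. In the same regime, the threshold in (ii) cannot be improved by any method.

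**Theorem 3.** *Fix $2\le K\le\bar K$ and a nonresonant $\alpha$. There are $L$ and $\omega$ with $\Delta(\alpha)\ge1/L$ such that the following holds whenever $q\le p^{1/3}$ and $q\log p\le n$, with $w=x$ and $\zeta=0$. There is a model $\mathbb P_0$ with one subgroup, and there are models $\mathbb P_\theta$ with effects $\alpha$ and*

$$\kappa=K^{-1}\sqrt{q\log p/(3n)},$$

*all satisfying A1–A3, such that every estimator $\check K$ obeys*

$$\mathbb P_0(\check K\ne1)+\max_\theta\mathbb P_\theta(\check K\ne K)\ge1-\{\exp(p^{-1/6})-1\}^{1/2}.$$

In the two corollaries, assume A1–A3, iid errors, $K\ge2$ and a fixed $\Lambda\ge\Lambda_0$.

For inference, select $\hat S=\{j:|\hat\beta_j|>\eta^{1/2}\}$ and let $J_0$ be a prespecified, possibly empty, set of instruments. Refit by minimizing

$$\sum_{j\in\hat S\cup J_0}\|\hat M_{b,j}Q-\hat m_bQ_j\|_\Lambda^2 .$$

The minimum is over $b$ supported on $\hat S$ with $\|b\|\le3L$, over $\tilde G\in\mathcal G$ with $\hat K$ atoms, and over $Q_j\in\mathcal E(B)$ with coefficients in $[-2L,2L]$.

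**Corollary 1.** *Let $S$ be the support of $\beta$ and $J=S\cup J_0$. Suppose that $q\ge|J|$ is fixed, $\zeta=0$ and $\log d=o(n)$. Suppose also that $S$, $J_0$, $\alpha$, $\beta_S$ and the law of $(w_J,z,\varepsilon)$ do not vary with $n$, and that $\sigma_r(\Gamma_J)>0$. Then $\Pr(\hat S=S,\hat K=K)\to1$. The refitted estimator of $(\beta_S,\alpha,\pi)$ is $\sqrt n$-consistent and asymptotically normal, and the sandwich estimator of its covariance is consistent.*

For classification, let $\hat Q$ be the characteristic function of $\hat G$. Let $\hat f$ be the inverse Fourier transform of

$$\hat\varphi(t)=\frac{\hat m_{\hat\beta}(t)\,\overline{\hat Q(t)}}{|\hat Q(t)|^2+1/\log n}\,1\{|t|\le\log n\}.$$

Assign a new, uncorrupted subject to a $k$ that maximizes $\hat\pi_k\hat f(y-x^T\hat\beta-\hat\alpha_k)$.

**Corollary 2.** *Suppose that $G$ and $F$ are fixed, that $F$ has a square-integrable density $f$, and that $\eta/\kappa=O(n^{-a})$ for some $a>0$. Then the conditional misclassification probability converges in probability to*

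$$1-\int\max_k\pi_kf(y-\alpha_k)\,dy .$$

*This is the smallest error of any rule based on $y-x^T\beta$ when all parameters are known.*

## 4 | DISCUSSION

Subgroups that overlap cannot be recovered subject by subject. Their number, effects and proportions can still be learned without a model for the errors, provided that the covariates carry information about membership. Under our assumptions, the amount of information needed has the same order as the estimation error of the sparse regression.

The results have limits. The errors must be independent of covariates and memberships, which excludes subgroup-specific scales, and the number of subgroups is bounded. For resonant effects, such as three equally spaced values, we need a rank condition. We do not claim that the rate $\eta/\kappa$ or the corruption term is optimal. Finally, the algorithm establishes polynomial complexity but enumerates large lists with constants that we have not computed. We report no numerical study, and a practical implementation remains to be developed.

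## APPENDIX A | IDENTIFICATION

We use throughout that the functions $t^je^{\mathrm ita}$, for distinct pairs $(j,a)$, are linearly independent.

**Lemma 1.** *Let $K\ge2$, let $P\in\mathcal E(A)$ have all $K$ coefficients nonzero, and let $V\subset\mathcal E(A)$ be a subspace containing $P$. Assume either that (a) $\alpha$ is nonresonant and $\dim V\ge2$, or that (b) $V=\mathcal E(A)$. Let $|B|\le K$ and $0\ne Q\in\mathcal E(B)$. Suppose that each $P'\in V$ has a partner $Q'\in\mathcal E(B)$ with $P'Q=PQ'$. Then $B=A+a$ and $Q=c\,e^{\mathrm ita}P$ for some real $a$ and $c$.*

*Proof.* Under (b), let $Q_k'$ be the partner of $e^{\mathrm it\alpha_k}$. The nonzero exponential sum $e^{-\mathrm it\alpha_k}Q'_k=Q/P$ does not depend on $k$. Its frequency set $D$ therefore satisfies $D+A\subset B$. Since $|D+A|\ge|D|+K-1$, the set $D$ is a single point, and the claim follows.

Under (a), fix $P'\in V$ not proportional to $P$.

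*Passing to polynomials.* Join distinct $b,b'\in B$ when $b-b'\in A-A$. If $b$ and $b'$ lie in different components of this graph, then $A+b$ and $A+b'$ are disjoint. Hence $P'Q=PQ'$ holds separately on each component. Restrict $Q$ and $Q'$ to a component $B_0$ on which $Q\neq0$.

Using a spanning tree rooted at $b_0$, write each $b\in B_0$ as $b_0+m(b)^T\alpha$. Here $m(b)\in\mathbb Z^K$ has coordinate sum zero, and $\|m(b)-m(b')\|_1\le2(K-1)$. Let $e_k$ be the $k$th unit vector. If $\alpha_k+b=\alpha_l+b'$, then $e_k+m(b)-e_l-m(b')$ has sum zero, has $\ell_1$ norm at most $2K$, and is orthogonal to $\alpha$. It vanishes by nonresonance.

Thus replacing $e^{\mathrm it\alpha_k}$ by an indeterminate $X_k$, and $e^{\mathrm itb}$ by $X^{m(b)}$, preserves the identity. We obtain

$$\ell'R=\ell R'$$

in the ring of Laurent polynomials. Here $\ell$ and $\ell'$ are nonproportional linear forms, $\ell$ involves every variable, and $R\ne0$ is homogeneous.

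Multiply $R$ and $R'$ by a common monomial so that $R$ is a polynomial divisible by no variable. The form $\ell$ is prime and does not divide $\ell'$. Hence $R=\ell W$, where $W$ is also a polynomial divisible by no variable.

*Counting terms.* Let $W_k$ be the part of $W$ of highest degree in $X_k$. The terms of $R$ of highest degree in $X_k$ are those of $X_kW_k$, up to a nonzero factor. These $K$ sets of terms are disjoint, because terms of $X_lW_l$ with $l\ne k$ have smaller degree in $X_k$. Thus a nonzero multiple of a linear form involving $K$ variables has at least $K$ terms.

It follows that $B_0=B$, that $R$ has exactly $K$ terms, one from each $X_kW_k$, and that $R'$ uses only these monomials.

Now set $X_k=0$. Then $R$ becomes a nonzero multiple of a linear form involving $K-1$ variables, so at least $K-1$ of its terms are free of $X_k$. Each variable therefore occurs only in its own term. By homogeneity, for some $\nu\ge1$,

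$$R=\sum_kc_kX_k^\nu,\qquad R'=\sum_kc'_kX_k^\nu,\qquad c_k\ne0 .$$

If $\nu\ge2$, the $K^2$ monomials $X_lX_k^\nu$ are distinct. Comparing coefficients gives $\ell'_lc_k=\ell_lc'_k$ for all $k$ and $l$, so $\ell'$ is proportional to $\ell$. This is a contradiction. Hence $\nu=1$ and $W$ is constant, which proves the claim. ∎

**Proof of Theorem 1.** Mark the second model by tildes, and let $B$ be its set of effects. Let $P_x$ and $Q_x$ be the conditional characteristic functions of the subgroup effect in the two models. For $x$ in a set of probability one and all $t$,

$$\varphi(t)e^{\mathrm itx^T\beta}P_x(t)=\tilde\varphi(t)e^{\mathrm itx^T\tilde\beta}Q_x(t).$$

Cross-multiply the identities at two such points $x$ and $x_0$, and cancel $\varphi\tilde\varphi$ near zero. By analyticity,

$$e^{\mathrm it(x-x_0)^T(\beta-\tilde\beta)}P_xQ_{x_0}=Q_xP_{x_0}$$

for all $t$. Both sides are nonzero exponential sums, so $(x-x_0)^T(\beta-\tilde\beta)$ lies in the finite set $(A+B)-(A+B)$. This forces $\tilde\beta=\beta$ and proves (i).

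Now $\varphi P_x=\tilde\varphi Q_x$. Averaging over $x$ gives $\varphi P=\tilde\varphi Q$, where $Q=EQ_x$. Cancelling as before gives $P_xQ=PQ_x$.

Apply Lemma 1 to the span of $P$ and the $P_x$. Since $\min A=\min B=0$ and $P(0)=Q(0)=1$, we obtain $B=A$ and $Q=P$. Then $Q_x=P_x$. Also $\tilde\varphi=\varphi$ off the isolated zeros of $P$, and so everywhere by continuity. This proves (ii).

For (iii), take $\alpha_z+\varepsilon$ as the error. ∎

## APPENDIX B | STABILITY

From now on, $c$ and $C$ denote positive constants that depend only on $(\bar K,L,\omega)$ and may change between occurrences. They do not depend on $\Lambda$. For $\delta=\beta-b$ and $u\in\mathbb R^d$, put

$$H(t)=Ee^{\mathrm it(\alpha_z+x^T\delta)},\qquad H_u(t)=E\big[u^Tw\,e^{\mathrm it(\alpha_z+x^T\delta)}\big].$$

Vectors in $\mathbb R^p$ are padded with zeros when used as $u$. Without corruption, $\hat m_b$ and $\hat M_{b,u}=\sum_ju_j\hat M_{b,j}$ have means $\varphi H$ and $\varphi H_u$.

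We first show that $\varphi$ cannot hide an analytic function. Let $Y$ be the difference of two independent draws from $F$. By A3, $|Y|\le2L$ with probability at least $L^{-2}$, and then $\cos(tY)\ge1/2$ for all $t\in\mathcal T$. Hence

$$\frac1{4L^2}\le E\Big|\frac1\Lambda\sum_{t\in\mathcal T}e^{\mathrm itY}\Big|^2=\frac1{\Lambda^2}\sum_{t,t'\in\mathcal T}|\varphi(t-t')|^2\le2\|\varphi\|_\Lambda^2 .$$

Since $|\varphi|\le1$, we have $|\varphi|\ge1/(4L)$ on at least a fraction $1/(16L^2)$ of $\mathcal T$. This gives the following principle.

**(U)** *Along a sequence of models satisfying A3, with $\Lambda\to\infty$, let entire functions $Z$ converge locally uniformly to $Z_\infty$. If $\|\varphi Z\|_\Lambda\to0$, then $Z_\infty\equiv0$.*

Indeed, a nonzero limit has finitely many zeros in $[0,1/(2L)]$. Small neighborhoods of these zeros eventually contain less than a fraction $1/(32L^2)$ of $\mathcal T$. Outside them $|Z|$ is eventually bounded below, so $\|\varphi Z\|_\Lambda$ is bounded below as well.

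For $\tilde G\in\mathcal G$ with ordered atoms $a$, weights $\tilde\pi$ and $\tilde K\le K$ atoms in total, define

$$D(\tilde G,G)=\begin{cases}1,&\tilde K<K,\\ \|a-\alpha\|_\infty+\|\tilde\pi-\pi\|_\infty,&\tilde K=K.\end{cases}$$

**Lemma 2.** *There are $c>0$ and $\Lambda_0$ such that the following hold under A1–A3 for all $\Lambda\ge\Lambda_0$. Let $\|\delta\|\le4L$, let $\tilde G\in\mathcal G$ have atom set $B$ and characteristic function $Q$, and let $Q_1,Q_2,\ldots\in\mathcal E(B)$ be arbitrary.*

*(i) $\|\varphi HQ_1\|_\Lambda\ge c|Q_1|_2$.*

*(ii) $\|\varphi\sum_k(\xi_k+\mathrm it\xi'_k)e^{\mathrm it\alpha_k}\|_\Lambda\ge c\|(\xi,\xi')\|$ for all $\xi,\xi'\in\mathbb C^K$.*

*(iii) If $\delta\ne0$ and $u=\delta/\|\delta\|$, then $\|\varphi(H_uQ-HQ_1)\|_\Lambda\ge c\|\delta\|$.*

*(iv) Let $K\ge2$ and $\tilde K\le K$. Let $P_1,\dots,P_r\in\mathcal E(A)$ have orthonormal coefficient vectors, each summing to zero. Then*

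$$\max_{j\le r}\|\varphi(P_jQ-PQ_j)\|_\Lambda\ge c\,D(\tilde G,G).$$

*Proof.* If a part fails, there is a sequence with $\Lambda\to\infty$ along which its left side, divided by its right side without $c$, tends to zero.

Let $v=x^T\delta/\|\delta\|$, with $v=0$ if $\delta=0$. Pass to a subsequence on which $K$, $\tilde K$ and $r$ are constant, the atoms, weights and $\|\delta\|$ converge, and $(z,v)$ converges in law. We take further subsequences without comment. By A2, the moments of $v$ within subgroups converge, and the transforms converge locally uniformly on $\mathbb C$. Limiting atoms remain distinct.

*Parts (i) and (ii).* Normalize the coefficients to have norm one. By (U), the limit of $HQ_1$, or of the sum in (ii), vanishes identically. This contradicts $H(0)=1$ and linear independence.

*Part (iii).* By (i), the coefficients of $Q_1$ are bounded, so we may assume that they converge. Put $\epsilon=\|\delta\|$. By (U), $H_uQ=HQ_1$ in the limit.

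Suppose first that the limit of $\epsilon$ is positive. Evaluating the limiting identity at $t=-\mathrm i\tau$ gives

$$\frac{E[ve^{\tau(\alpha_z+\epsilon v)}]}{E[e^{\tau(\alpha_z+\epsilon v)}]}=\frac{Q_1(-\mathrm i\tau)}{Q(-\mathrm i\tau)} .$$

The right side is bounded for real $\tau$, because $Q$ has positive weights on $B$. For any $a>0$ and $\tau>0$,

$$E\big[(a-v)_+e^{\tau(\alpha_z+\epsilon v)}\big]\le(a+E|v|)\,e^{\tau(L+\epsilon a)} .$$

Take $a'>a+L/\epsilon$. The denominator on the left is at least $\omega(a')e^{\tau\epsilon a'}$, which dominates this bound as $\tau\to\infty$. The left side thus has lower limit at least $a$, for every $a$. This is a contradiction.

Suppose next that $\epsilon\to0$. Put $P^{[j]}(t)=E[v^je^{\mathrm it\alpha_z}]$. Locally uniformly in $t$,

$$\frac{H_uQ-HQ_1}{\epsilon}=Z+\mathrm it\big(P^{[2]}Q-P^{[1]}Q_1\big)+O(\epsilon),\qquad Z=\frac{P^{[1]}Q-PQ_1}{\epsilon}. \tag{3}$$

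The coefficients of $Z$ may diverge. However, $Z$ solves the differential equation

$$\prod_{k,l}\Big\{\frac d{dt}-\mathrm i(\alpha_k+a_l)\Big\}Z=0,$$

whose order is fixed and whose coefficients converge. Solutions depend continuously on these coefficients and on the vector of initial values at $t=0$.

If that vector were unbounded, we could divide (3) by its norm and obtain a nonzero limit, contrary to (U). So $Z$ converges to a solution $Z_\infty$ of the limiting equation. By (U), in the limit,

$$Z_\infty+\mathrm it\big(P^{[2]}Q-P^{[1]}Q_1\big)\equiv0 .$$

The largest frequency $\lambda=\alpha_K+a_{\tilde K}$ exceeds every other sum $\alpha_k+a_l$ by at least $1/(2L)$. It gives a simple root of the limiting equation, so $Z_\infty$ has no term $te^{\mathrm it\lambda}$.

Let $g$ be the limiting coefficient of $Q_1$ at $a_{\tilde K}$. Compare the coefficients of $te^{\mathrm it\lambda}$ in the last display, and of $e^{\mathrm it\lambda}$ in the limiting identity $P^{[1]}Q=PQ_1$. This gives

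$$E[v^2;z=K]\,\tilde\pi_{\tilde K}=E[v;z=K]\,g,\qquad E[v;z=K]\,\tilde\pi_{\tilde K}=\pi_Kg .$$

Together they imply $\operatorname{Var}(v\mid z=K)=0$, contradicting A2.

*Part (iv).* By (i) with $\delta=0$, we may assume that the $Q_j$ converge. By (U), $P_jQ=PQ_j$ in the limit. The space $V=\operatorname{span}(P,P_1,\dots,P_r)$ has dimension $r+1$, and the definition of $r$ ensures that Lemma 1 applies to its limit. Hence $\tilde K=K$, and in the limit $Q=P$ and $Q_j=P_j$.

Let $\epsilon$ now be $D(\tilde G,G)$ plus the sum of the distances between the coefficient vectors of $Q_j$ and $P_j$. Then $0<D(\tilde G,G)\le\epsilon\to0$. After division by $\epsilon$, the differences of atoms, weights and coefficients converge to limits that are not all zero.

Call the limiting atom differences $\dot a_k$. Let $\dot P$ and $\dot P_j$ be the elements of $\mathcal E(A)$ whose coefficients are the other limiting differences. Let $N$ and $N_j$ be obtained from $P$ and $P_j$ by multiplying the $k$th coefficient by $\dot a_k$. Taylor expansion and (U) give

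$$P_j(\dot P+\mathrm itN)=P(\dot P_j+\mathrm itN_j).$$

Separating powers of $t$ yields $P_j\dot P=P\dot P_j$ and $P_jN=PN_j$. By Lemma 1 with $B=A$, both $\dot P$ and $N$ are scalar multiples of $P$.

Since $\dot P(0)=0$, we get $\dot P=0$, and then $\dot P_j=0$. Since $\dot a_1=0$, we get $N=0$, and then $\dot a=0$. All the limits vanish, which is a contradiction. ∎

## APPENDIX C | PROOF OF THEOREM 2

We take $\Lambda$ large and $\Lambda^3\eta$ small as needed.

**Lemma 3.** *With probability at least $1-1/n$, the following hold for all $t\in\mathcal T$, all $s$-sparse $b$ with $\|b\|\le3L$, and all $2s$-sparse $u$ with $\|u\|\le1$:*

$$|\hat m_b(t)-\varphi(t)H(t)|+|\hat M_{b,u}(t)-\varphi(t)H_u(t)|\le C\Lambda^2\eta,\qquad \frac1n\sum_i|u^Tw_i|\le C .$$

*Proof.* First ignore corruption. For fixed $(t,b,u)$, the summands are independent and sub-Gaussian with bounded norms. By Hoeffding's inequality [15, Section 2.6], a deviation larger than $a$ has probability at most $Ce^{-cna^2}$.

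On each support, take a $1/2$-net for $u$ and a $1/(dn^2)$-net for $b$. Including the choice of $t$, there are at most $\Lambda\exp\{Cs\log(dn)\}$ triples. A union bound gives deviations of at most $C\{s\log(dn)/n\}^{1/2}$ on the nets.

The deviation of $\hat M_{b,u}$ is a seminorm in $u$, so extending to all $u$ costs a factor of two. The Lipschitz constants in $b$ are bounded by $n^{-1}\sum_i(1+\|w_i\|^2)$ and by its mean, which is at most $Cd$. By Markov's inequality, both are at most $Cdn$ with probability $1-1/(3n)$. Extending to all $b$ therefore costs $C/n$.

Next, take a union bound over sets $I$ of size $m\ge1$, over signs, and over the nets for $u$. With probability $1-1/(6n)$, for all such $I$ and $u$,

$$\sum_{i\in I}|u^Tw_i|\le C\sqrt{m\{m\log(en/m)+s\log(dn)\}} .$$

The choice $m=n$ gives the second assertion. Corrupting the responses in $I$ changes $\hat M_{b,u}$ by at most $2n^{-1}\sum_{i\in I}|u^Tw_i|$, and changes $\hat m_b$ by at most $2\zeta$. The choice $m=\lfloor\zeta n\rfloor$, when it is positive, completes the proof. ∎

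The rest of the argument is deterministic on this event.

**One step.** Let $S$ be the support of $\beta$. For $a\in\mathbb R^p$, let $I$ be the index set retained by $\mathrm{HT}_s(a)$. Then

$$\mathrm{HT}_s(a)-\beta=(a-\beta)_{I\cup S}-a_{S\setminus I}.$$

If $S\setminus I$ is nonempty, then $I\setminus S$ has at least $s-q$ elements. On these, $\beta$ vanishes and $a$ is at least as large in modulus as on $S\setminus I$. Hence

$$\|a_{S\setminus I}\|\le\{q/(s-q)\}^{1/2}\|(a-\beta)_{I\cup S}\| .$$

For $h(y)=\operatorname{Re}\sum_lc_le^{\mathrm it_ly}$ with $\sum_l|c_l|\le C$, put

$$g_h=\operatorname{Re}\sum_lc_l\varphi(t_l)E\big[xe^{\mathrm it_l(\alpha_z+x^T\delta)}\big].$$

Since $|I\cup S|\le2s$, Lemma 3 gives, for $s$-sparse $b$ with $\|\delta\|\le L$,

$$\|\beta-U_h(b)\|\le(1+2\Lambda^{-3/2})\big(\|\delta-g_h/\Lambda\|+C\Lambda\eta\big). \tag{4}$$

**A score that removes the subgroups.** Form the $\Lambda\times2K$ matrix with rows

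$$\varphi(t)\big(e^{\mathrm it\alpha_k},\ \mathrm it\,e^{\mathrm it\alpha_k}\big)_{k\le K},\qquad t\in\mathcal T .$$

By Lemma 2(ii), its Gram determinant is at least $(c^2\Lambda)^{2K}$. By the Cauchy–Binet formula, some $2K\times2K$ submatrix has determinant of modulus at least $c^{2K}$. Its entries have modulus at most one, so its inverse is bounded.

We can thus choose $2K$ frequencies $t_l\in\mathcal T$ and coefficients $|c_l|\le C$ such that the functions

$$f_k(a)=\operatorname{Re}\sum_lc_l\varphi(t_l)e^{\mathrm it_l(\alpha_k+a)}$$

satisfy $f_k(0)=0$, $f_k'(0)=1$ and $|f_k''|\le C$ for every $k$. Round the $c_l$ to obtain $h^*\in\mathcal H$. With $\Sigma=Exx^T$, Taylor expansion and A2 give

$$g_{h^*}=E[xf_z(x^T\delta)]+O(n^{-1/2})=\Sigma\delta+O(\|\delta\|^2+n^{-1/2})$$

in Euclidean norm. This holds regardless of how $z$ depends on $x$.

The eigenvalues of $\Sigma$ lie in $[1/L,L^2]$. So by (4) there is a constant $\epsilon_0\in(0,L]$, independent of $\Lambda$, such that $\|\delta\|\le\epsilon_0$ implies

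$$\|\beta-U_{h^*}(b)\|\le\Big(1-\frac1{4L\Lambda}\Big)\|\delta\|+C\Lambda\eta .$$

Because $\Lambda^2\eta$ is small, the iterates stay within $\epsilon_0$ of $\beta$. After $\lceil\Lambda^2\log n\rceil$ steps their error is at most $C\Lambda^2\eta$.

**Reaching the neighborhood.** Suppose that $\epsilon_0<\|\delta\|\le L$. Apply Lemma 2(iii) with $Q\equiv1$ and $Q_1=0$. For some $t\in\mathcal T$,

$$\big|\varphi(t)E[x^T\delta\,e^{\mathrm it(\alpha_z+x^T\delta)}]\big|\ge c\|\delta\|^2 .$$

One of the four scores of Step 1 at this frequency therefore has $\delta^Tg_h\ge c\|\delta\|^2/2$, while $\|g_h\|\le C$. Hence

$$\|\delta-g_h/\Lambda\|^2\le(1-c/\Lambda)\|\delta\|^2+C/\Lambda^2 .$$

Since $\|\delta\|>\epsilon_0$, (4) shows that this step multiplies the error by at most $1-c/\Lambda$, with a smaller $c$. The initial error is at most $L$, and $Le^{-c\Lambda}\le\epsilon_0$ for large $\Lambda$. So Step 1 stores a vector within $\epsilon_0$ of $\beta$, and Step 2 produces a candidate $b^*$ with $\|b^*-\beta\|\le C\Lambda^2\eta$.

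**The true order is accepted.** Round $G$ to $\tilde G\in\mathcal G_n$ with $K$ atoms and $D(\tilde G,G)\le Cn^{-1/2}$. Take

$$Q_j(t)=\sum_kE[w_j;z=k]\,e^{\mathrm ita_k}.$$

For a $2s$-sparse unit vector $u$, put $P_u=E[u^Tw\,e^{\mathrm it\alpha_z}]$. By Lemma 3 and A2, at every $t\in\mathcal T$,

$$\sum_ju_j\big(\hat M_{b^*,j}Q-\hat m_{b^*}Q_j\big)=\varphi\,(P_uP-PP_u)+O(\Lambda^2\eta)=O(\Lambda^2\eta).$$

For each $J$ in (2), maximize the real and imaginary parts over $u$ supported on $J$, and then average the squares over $t$. This gives $T(b^*,\tilde G)\le C\Lambda^2\eta\le\Lambda^3\eta$. Step 3 therefore returns a qualifying pair with $\hat K\le K$.

**The accepted pair is accurate.** Now let $\delta=\beta-\hat\beta$, so that $\|\delta\|\le4L$. Let $Q$ belong to $\hat G$, and let the $Q_j$ be minimizers in (2). For $2s$-sparse $u$ with $\|u\|\le1$, put $Q_u=\sum_ju_jQ_j$. The Cauchy–Schwarz inequality gives

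$$\|\hat M_{\hat\beta,u}Q-\hat m_{\hat\beta}Q_u\|_\Lambda\le\Lambda^3\eta .$$

By Lemmas 2(i) and 3, $c|Q_u|_2\le C+C\Lambda^2\eta|Q_u|_2$, so $|Q_u|_2\le C$. Using Lemma 3 again,

$$\|\varphi(H_uQ-HQ_u)\|_\Lambda\le C\Lambda^3\eta . \tag{5}$$

If $\delta\neq0$, the choice $u=\delta/\|\delta\|$ and Lemma 2(iii) give $\|\delta\|\le C\Lambda^3\eta$. This proves (i).

For (ii), take $J$ attaining $\kappa$. The singular value decomposition of $\Gamma_J$ gives $q$-sparse vectors $u_1,\dots,u_r$ of norm at most one such that the vectors $\Gamma^Tu_j/\kappa$ are orthonormal. Their coordinates sum to zero, because each row of $\Gamma$ does. Let $P_j\in\mathcal E(A)$ have these coefficient vectors. Then

$$P_{u_j}=\kappa P_j+(Eu_j^Tw)P .$$

By (i), we may replace $H$ and $H_u$ in (5) by $P$ and $P_u$. With $Q'_j=\{Q_{u_j}-(Eu_j^Tw)Q\}/\kappa$, we obtain

$$\kappa\,\|\varphi(P_jQ-PQ_j')\|_\Lambda\le C\Lambda^3\eta .$$

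Lemma 2(iv) yields $D(\hat G,G)\le C\Lambda^3\eta/\kappa$. If this bound is below one, then $\hat K=K$, and (ii) follows.

**Running time.** There are at most $\Lambda^{C\Lambda^2}n^{2\bar K}$ candidates. Each costs $O(\Lambda^2np\log n)$ operations to produce and $O(\Lambda nd)$ for its transforms. It then costs $O(\Lambda d)$ for each of the $O(n^{\bar K-1})$ laws in $\mathcal G_n$. The stated bound follows. ∎

## APPENDIX D | REMAINING PROOFS

**Proof of Theorem 3.** Let $\beta=0$ and $\varepsilon\sim N(0,1)$, and let $z$ be uniform on $\{1,\dots,K\}$. Put $\chi=(1,-1,0,\dots,0)\in\mathbb R^K$. Under $\mathbb P_\theta$, let

$$x\mid z\sim N(\chi_z\theta,I_p),$$

where $\theta$ has $q$ entries equal to $\{\log p/(6n)\}^{1/2}$ and all others zero. Then $\|\theta\|\le1$ and $\Gamma=\theta\chi^T/K$, which gives the stated $\kappa$.

For $\theta=0$, the law of $(x,y)$ is that of a model $\mathbb P_0$ with one subgroup and error $\alpha_z+\varepsilon$. All these models satisfy A1–A3 for suitable $L$ and $\omega$ depending only on $\alpha$.

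Choose the support $S$ of $\theta$ uniformly at random. The response is generated from $z$ in the same way for every $\theta$, so it suffices to compare the laws of the pairs $(x_i,z_i)$. Let $\theta'$ be an independent copy of $\theta$, with support $S'$. The second moment of the mixture likelihood ratio against $\theta=0$ is

$$E_{\theta,\theta'}\big\{E_z\exp(\chi_z^2\theta^T\theta')\big\}^n\le E\,p^{|S\cap S'|/6}\le\big(1+qp^{-5/6}\big)^q\le\exp(p^{-1/6}).$$

The middle inequality bounds the hypergeometric moment generating function by the binomial one [16, Theorem 4]. The total variation distance is therefore at most $\{\exp(p^{-1/6})-1\}^{1/2}$, and the claim follows. ∎

**Proof of Corollary 1.** Here $\eta\to0$ and $\kappa\ge\sigma_r(\Gamma_J)>0$, so Theorem 2 gives $\Pr(\hat S=S,\hat K=K)\to1$.

On this event the refit equals a fixed-dimensional method of moments estimator with identity weight matrix. Its parameter $\vartheta$ consists of $b_S$, the free atoms and weights, and the coefficients of the $Q_j$. It ranges over a compact set with the true value $\vartheta_0$ in the interior. The moment functions are smooth in $\vartheta$. They and their first derivatives are bounded by a multiple of $1+\|w_J\|^2$.

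Let $\gamma(\vartheta)$ be the norm of the population moment vector, so that $\gamma(\vartheta_0)=0$. For unit $u$ supported on $J$, the left side of (5) is at most $\gamma(\vartheta)$. As after (5), Lemma 2(iii) and (iv) bound $\|\delta\|$ and $D(\tilde G,G)$ by multiples of $\gamma(\vartheta)$. Lemma 2(i) then bounds the errors in the coefficients of the $Q_j$ in the same way.

Thus $\gamma(\vartheta)$ is at least a positive multiple of $\|\vartheta-\vartheta_0\|$. The population moments have a unique zero and a Jacobian of full column rank there. Together with compactness, smoothness and square-integrable envelopes, these are the conditions for consistency, asymptotic normality and consistency of the sandwich estimator [17, Theorems 2.6, 3.4 and 4.5]. ∎

**Proof of Corollary 2.** Since $\kappa\le C$, both $\eta$ and $\eta/\kappa$ are $O(n^{-a})$. Write $\lambda=\log n$.

By Theorem 2 and the last bound of Lemma 3, $\hat m_{\hat\beta}$ differs from the empirical characteristic function of the variables $\alpha_{z_i}+\varepsilon_i$ by $O_P(\lambda\eta)$, uniformly on $[-\lambda,\lambda]$. That empirical function has mean $\varphi P$ and variance at most $1/n$. Hence, in $L^2[-\lambda,\lambda]$,

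$$\|\hat m_{\hat\beta}-\varphi P\|=O_P(\lambda^{3/2}\eta).$$

Also $|\hat Q-P|=O_P(\lambda\eta/\kappa)$ uniformly on this interval.

The map $\xi\mapsto\bar\xi/(|\xi|^2+1/\lambda)$ is bounded by $\lambda^{1/2}$ and is $3\lambda$-Lipschitz. So $\hat\varphi$ is within $o_P(1)$ in $L^2$ of

$$\varphi\,\frac{|P|^2}{|P|^2+1/\lambda}\,1\{|t|\le\lambda\}.$$

The zeros of $P$ are isolated, so this function tends to $\varphi$ in $L^2$ by dominated convergence. By Plancherel's theorem, $\hat f\to f$ in $L^2$, in probability. Consequently $\hat\pi_k\hat f(\cdot-\hat\alpha_k)\to\pi_kf(\cdot-\alpha_k)$ in $L^1$ on every bounded interval.

Apply the rule first to the true residual $\alpha_z+\varepsilon$. Its excess error on a bounded interval is at most twice the sum of these $L^1$ distances. The probability outside the interval can be made arbitrarily small.

Using the estimated residual instead changes the joint law of label and residual, in total variation, by at most

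$$E_x\big\|f\{\cdot-x^T(\beta-\hat\beta)\}-f\big\|_1 .$$

This tends to zero in probability, by A2 and the continuity of translation in $L^1$. ∎
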